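# Optimal order of integral smoothing for Lipschitz functions in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

Stochastic methods for nonsmooth problems often replace a Lipschitz objective by its convolution with a nonnegative kernel. For every norm in $R^n$ we determine, up to absolute factors, the least worst-case product of the approximation error and the Lipschitz constant of the smoothed gradient. It is given by a Dirichlet eigenvalue problem on the unit ball. A kernel that is uniform on a suitable convex body attains this order. If the isometries of the norm act irreducibly, the order is $\sqrt n$ times the outer volume ratio of the unit ball. The proof also gives a reverse Faber–Krahn inequality for symmetric convex bodies, conjectured by Naor.

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \min_{x\in X}F(x),$$

where $F$ is Lipschitz with constant $L$ in a norm $\|\cdot\|$ on $R^n$. The stochastic feasible direction methods of Ruszczyński [16], following Gupal [9], work with the averaged functions

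$$F_k(x)=\int h(u)F(x-p_ku)\,du,\qquad p_k\downarrow0,$$

where $h$ is a probability density. Their analysis uses two inequalities, (3.6) and (3.8) of [16]:

$$|F_k(x)-F(x)|\le\alpha_k,\qquad \|\nabla F_k(x)-\nabla F_k(y)\|^\circ\le\lambda_k\|x-y\|. \tag{1.1}$$

Here $\|\cdot\|^\circ$ is the dual norm. The first constant measures accuracy and the second limits the step size. In [16] these inequalities are Euclidean, but search directions may be normalized in any norm, so we let the norm in (1.1) be arbitrary.

The estimators of [16] use densities that are constant on the unit ball of some norm, and §6 of that paper suggests trying nonuniform densities. We ask how much any choice of $h$ can improve (1.1). The worst-case value of $\alpha_k\lambda_k/L^2$ does not depend on $p_k$. Let $\kappa$ be its infimum over $h$. We prove three results.

* For every norm, $\kappa\ge\Lambda/62$, where $\Lambda$ is the spectral quantity (3.1).
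* For every norm, the uniform density on some symmetric convex body gives a product of at most $6\Lambda$. Nonuniform kernels therefore gain at most an absolute factor over the best uniform one.
* If the isometries of the norm act irreducibly, then $\kappa\asymp\sqrt n\,r(B)$, where $r(B)$ is the outer volume ratio of the unit ball $B$.

In the Euclidean case the order $\sqrt n$ is known; see [7] and [15, Proposition V.2], and [13] for more general smoothing algorithms. For an arbitrary norm, averaging over its own ball gives $O(n)$ [6].

The closest work is that of Naor [14] on random partitions. It concerns, in our terms, the total variation of a uniform kernel, which bounds $\lambda_k$ only from above. Naor obtains the lower bound $\sqrt n\,r(B)$ for the partition problem and matches it for norms invariant under permutations and sign changes. Unitarily invariant matrix norms are treated in [8]. For general norms with enough symmetries, [14] matches the bound up to a logarithmic factor. It reduces the removal of that factor to a reverse isoperimetric conjecture, which also has a spectral form.

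Our two main steps are Lemma 1, which passes from the gradient constant to total variation, and Lemma 4, which removes the logarithm. We know of no earlier proof of the resulting geometric statement, Corollary 2.

Known facts are collected in §2, and §3 defines the constants. The lower bound is proved in §4, the uniform kernel is constructed in §5, and the volume formula is proved in §6. Particular norms are discussed in §7.

We write $|\cdot|$ for the Euclidean norm, $V_n$ for the volume of its unit ball, and $\gamma$ for the standard Gaussian measure. A *body* is a compact convex set, symmetric about $0$, with nonempty interior. For a body $K$, the measure $\gamma_K$ is $\gamma$ conditioned on $K$. We put $\partial_v=\langle v,\nabla\rangle$. The sign $\asymp$ means equality up to positive absolute factors.

## 2. Preliminaries

For a probability measure $\mu$, the Fisher information in the direction $v$ is

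$$I_v(\mu)=\sup_{\phi\in C_c^\infty}\int(2\partial_v\phi-\phi^2)\,d\mu. \tag{2.1}$$

As a supremum of linear functionals, it is convex under mixtures. It is finite for all $v$ exactly when $\mu$ has a density $h$ with $\sqrt h\in H^1(R^n)$. In that case

$$I_v(h)=4\int(\partial_v\sqrt h)^2=\int_{\{h>0\}}(\partial_vh)^2/h .$$

For a body $K$ and a positive semidefinite matrix $C$, let

$$\omega(C,K)=\inf\Big\{\int\langle C\nabla\psi,\nabla\psi\rangle:\ \psi\in H^1(R^n),\ \psi=0\text{ off }K,\ \int\psi^2=1\Big\}.$$

For positive definite $C$ this is the first Dirichlet eigenvalue of $-\operatorname{div}(C\nabla)$ on $K$. We use the following known results.

**PROPOSITION 1.** *Let $K$ be a body.*

(a) *If $C$ is positive definite, $\omega(C,K)$ has a unique nonnegative minimizer $\psi$. It is even and log-concave* [4]. *Since the eigenvalue is simple, $\omega(\cdot,K)$ is differentiable at $C$, with gradient $\int\nabla\psi\nabla\psi^T$.*

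(b) (Faber–Krahn.) *Among bodies of a given volume, the Euclidean ball minimizes $\omega(I,K)$.*

(c) (Ball [1].) *If $h$ is an even log-concave density, then the following formula defines a norm, whose unit ball we call $Q$:*

$$\|x\|_Q^{-n}=\frac n{h(0)}\int_0^\infty t^{n-1}h(tx)\,dt. \tag{2.2}$$

(d) (John [11].) *If the Euclidean unit ball is the ellipsoid of least volume containing $K$, then $I/n\in\operatorname{conv}\{vv^T:v\in K\}$.*

(e) (Caffarelli [5].) *There is a map $T:R^n\to K$ which carries $\gamma$ to $\gamma_K$, is the gradient of a convex function, and is $1$-Lipschitz in the Euclidean norm.*

(f) (Klartag and Lehec [12].) *Call $K$ isotropic if it has volume one and $\int_Kxx^Tdx$ is a multiple of $I$. There is an absolute constant $L_0$ such that $\int_K|x|^2dx\le nL_0^2$ for every isotropic $K$.*

Every body of volume one has an isotropic image under a linear map of determinant one. Also $V_n^{1/n}\ge2/\sqrt n$, as one sees by inscribing a cube in the ball.

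## 3. The smoothing constant

Fix a norm $\|\cdot\|$ with unit ball $B$. Let $\mathscr L$ be the class of functions on $R^n$ that are $1$-Lipschitz in this norm. A *kernel* is a probability density with finite first moment.

For a kernel $h$, let $\alpha(h)$ and $\lambda(h)$ be the least constants such that, for all $F\in\mathscr L$ and all $x,y$,

$$|F*h(x)-F(x)|\le\alpha(h),\qquad \|\nabla(F*h)(x)-\nabla(F*h)(y)\|^\circ\le\lambda(h)\|x-y\|.$$

The worst-case constants in (1.1) are then $Lp_k\alpha(h)$ and $L\lambda(h)/p_k$. Put $\mathscr C=\operatorname{conv}\{vv^T:v\in B\}$ and

$$\kappa=\inf_h\alpha(h)\lambda(h),\qquad \Lambda=\sup_{C\in\mathscr C}\omega(C,B)^{1/2}. \tag{3.1}$$

If $D$ is the ellipsoid of least volume containing $B$, the outer volume ratio is

$$r(B)=(\operatorname{vol}D/\operatorname{vol}B)^{1/n}.$$

The numbers $\kappa$, $\Lambda$ and $r(B)$ are unchanged by linear changes of coordinates.

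We need two auxiliary characteristics of a kernel:

$$\nu(h)=\sup_{v\ne0}\frac1{\|v\|}\int|h(u+v)-h(u)|\,du,\qquad \iota(h)=\sup_{v\in B}I_v(h)^{1/2}.$$

Equivalently, $\nu(h)$ is the supremum over $v\in B$ of the total variation of $\partial_vh$. By duality, it is also the supremum of the Lipschitz constants of $\phi*h$ over measurable $\phi$ with $|\phi|\le1$.

**PROPOSITION 2.** *For every kernel $h$:*

(a) $\alpha(h)=\int\|u\|h(u)\,du$.

(b) $\lambda(h)\le\nu(h)\le\iota(h)$.

(c) *If $q\le\|\cdot\|$ is a seminorm and $q(v)=\|v\|=1$ for some $v$, then $\lambda(h)\int qh\ge1/2$. In particular, $\alpha(h)\lambda(h)\ge1/2$.*

*Proof.* In (a) the integral is clearly an upper bound, and it is attained by $F=\|\cdot\|$ at $x=0$.

The first inequality in (b) holds because $\nabla(F*h)=(\nabla F)*h$ and $\|\nabla F\|^\circ\le1$ almost everywhere. The second is the Cauchy–Schwarz inequality.

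For (c), put $G=q*h$ and $a=G(0)=\int qh$. Since $q(tv-u)+q(tv+u)\ge2t$, we have

$$2t-2a\le G(tv)+G(-tv)-2G(0)\le\lambda(h)t^2 .$$

Take $t=2a$. ∎

The scope of these definitions should be kept in mind. The worst case is over all Lipschitz functions, which is the class treated in [16], and not only over convex ones. Signed kernels and nonlinear regularizations are not covered. Our bounds concern the constants in (1.1) and are not bounds on the oracle complexity of (P).

## 4. The lower bound

We reverse the inequalities of Proposition 2(b), at the price of changing the kernel.

**LEMMA 1.** *Let $\lambda(h)<\infty$ and $\varepsilon>0$. There is a smooth positive kernel $g$, vanishing at infinity, such that*

$$\alpha(g)\nu(g)\le8\alpha(h)\lambda(h)+\varepsilon .$$

*Proof.* Let $f$ be a kernel with $\nu(f)<\infty$, and let $|\phi|\le1$. The function $\phi*f$ is $\nu(f)$-Lipschitz. Hence $G=\phi*f*h$ satisfies $|G|\le1$, and its gradient is Lipschitz with constant $M=\lambda(h)\nu(f)$.

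For $v\in B$, Taylor's formula at $x\pm tv$ gives

$$|\partial_vG(x)|\le\frac1t+\frac{Mt}2 .$$

Minimizing over $t$, as in Landau's inequality, and taking the supremum over $\phi$, we obtain

$$\nu(f*h)\le\sqrt{2\lambda(h)\nu(f)}. \tag{4.1}$$

Let $g_0$ be a Gaussian density, and define

$$f_j(u)=2^ng_j(2u),\qquad g_{j+1}=f_j*h .$$

Then $\alpha(f_j)=\alpha(g_j)/2$ and $\nu(f_j)=2\nu(g_j)$. The triangle inequality and (4.1) give

$$\alpha(g_{j+1})\le\alpha(h)+\tfrac12\alpha(g_j),\qquad \nu(g_{j+1})\le\sqrt{4\lambda(h)\nu(g_j)} .$$

Thus $\limsup\alpha(g_j)\le2\alpha(h)$ and $\limsup\nu(g_j)\le4\lambda(h)$. Each $g_j$ has a Gaussian convolution factor, so it is smooth, positive and vanishes at infinity. Take $g=g_j$ with $j$ large. ∎

The next lemma is a directional form of a one-dimensional result of Bobkov, Chistyakov and Götze [3]. We follow their method of decomposition into uniform distributions.

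**LEMMA 2.** *If $g$ is a smooth kernel vanishing at infinity, then $\iota(g*g*g)\le2^{1/4}\nu(g)$.*

*Proof.* Fix $v\in B$, $v\ne0$. Draw $(u,t)$ uniformly from $\{0<t<g(u)\}$. Let $\Delta$ be the component containing $u$ of the set $\{g>t\}\cap(u+Rv)$, and write its Euclidean length as $\ell|v|$.

Given $\Delta$, the point $u$ is uniform on $\Delta$. On each line parallel to $v$, the number of components of $\{g>t\}$, integrated over $t$, is half the variation of $g$ on that line. Therefore

$$E\ell^{-1}=\tfrac12\int|\partial_vg|\le\tfrac12\nu(g). \tag{4.2}$$

Take three independent copies $(u_i,\Delta_i,\ell_i)$. Given the segments, $u_1+u_2+u_3=y+\tau v$, where $y$ is fixed and $\tau$ is a sum of independent variables uniform on $[0,\ell_i]$. Let $\varphi$ be the density of $\tau$, and put $P=\ell_1\ell_2\ell_3$.

The function $\varphi$ is proportional to the area of parallel sections of a three-dimensional box. By Brunn's theorem, $\sqrt\varphi$ is concave on its support. It is symmetric about the midpoint of the support, and $\varphi(\tau)=\tau^2/(2P)$ for small $\tau>0$. Hence $|(\sqrt\varphi)'|\le(2P)^{-1/2}$. Moreover, $\varphi\le1/\max\ell_i\le P^{-1/3}$. Consequently

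$$4\int\big((\sqrt\varphi)'\big)^2\le4(2P)^{-1/2}\cdot2P^{-1/6}=4\sqrt2\,P^{-2/3}.$$

Integration by parts along the line shows that this bounds (2.1) for the conditional law of $u_1+u_2+u_3$. Convexity of $I_v$, independence, Jensen's inequality and (4.2) now give

$$I_v(g*g*g)\le4\sqrt2\,(E\ell^{-2/3})^3\le4\sqrt2\,(E\ell^{-1})^2\le\sqrt2\,\nu(g)^2 .\qquad∎$$

**THEOREM 1.** *For every norm and every kernel $h$, we have $\alpha(h)\lambda(h)\ge\Lambda/62$.*

*Proof.* We may assume $\lambda(h)<\infty$. Take $g$ from Lemma 1, and put $f=g*g*g$ and $a=\alpha(f)\le3\alpha(g)$. The function

$$\psi(u)=(2a-\|u\|)_+\sqrt{f(u)}$$

belongs to $H^1$ and vanishes off $2aB$. For $v\in B$ it satisfies

$$\|\psi\|_{L^2}\ge\int(2a-\|u\|)f(u)\,du=a,\qquad \|\partial_v\psi\|_{L^2}\le a\,\iota(f)+1 .$$

Every $C\in\mathscr C$ is a convex combination of matrices $vv^T$ with $v\in B$. Rescaling $\psi$ to $B$ therefore gives $\omega(C,B)^{1/2}\le2a\,\iota(f)+2$.

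Apply Lemmas 1 and 2 and let $\varepsilon\to0$. This yields

$$\Lambda\le48\cdot2^{1/4}\alpha(h)\lambda(h)+2 .$$

By Proposition 2(c), $2\le4\alpha(h)\lambda(h)$. Finally, $48\cdot2^{1/4}+4<62$. ∎

Letting the kernel depend on the point does not help.

**COROLLARY 1.** *Let $h^x$, $x\in R^n$, be a jointly measurable family of kernels, and put $SF(x)=\int F(x-u)h^x(u)\,du$. Suppose that for all $F\in\mathscr L$ we have $|SF-F|\le\alpha$ and $SF$ has a $\lambda$-Lipschitz gradient on $R^n$. Then $\alpha\lambda\ge\kappa$.*

*Proof.* The choice $F=\|\cdot-x\|$ shows that $\alpha(h^x)\le\alpha$. Let $w_j$ be the density of $N(0,j^2I)$, and put $\bar h_j=\int h^aw_j(a)\,da$. A subsequence converges weakly to a probability measure $\mu$ with $\int\|u\|\,d\mu\le\alpha$.

For bounded $F\in\mathscr L$, the function

$$G_j(x)=\int S[F(\cdot-a)](x+a)\,w_j(a)\,da$$

has a $\lambda$-Lipschitz gradient. It differs from $F*\bar h_j(x)$ by at most $\sup|F|\cdot\|w_j(\cdot-x)-w_j\|_{L^1}$, which tends to zero.

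The property of having a $\lambda$-Lipschitz gradient passes to pointwise limits. So it holds for $F*\mu$, first for bounded $F\in\mathscr L$ and then, by truncation, for all $F\in\mathscr L$. Convolving $\mu$ with a narrow Gaussian gives a kernel with constants at most $\alpha+\varepsilon$ and $\lambda$. ∎

## 5. The construction of a uniform kernel

As in [16], for a body $Q$ we write $V$ for its volume, $\sigma$ for its surface area and $N$ for its outer unit normal. Its uniform density $h_Q$ satisfies

$$\nu(h_Q)=\max_{v\in B}\frac1V\int_{\partial Q}|\langle N,v\rangle|\,dS. \tag{5.1}$$

**LEMMA 3.** *Let $h$ be an even log-concave density supported in a body $K$, with $\sqrt h\in H^1(R^n)$. Then the body $Q$ defined by (2.2) lies in $K$, and for every $v$*

$$\frac1V\int_{\partial Q}|\langle N,v\rangle|\,dS\le e\,I_v(h)^{1/2}.$$

*Proof.* Since $h\le h(0)1_K$, we have $Q\subset K$. Integration in polar coordinates gives $V=1/h(0)$.

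Write $q=\|\cdot\|_Q$. The function $h$ belongs to $W^{1,1}$ and has compact support, so (2.2) may be differentiated in the weak sense away from the origin. For almost every unit vector $\theta$ this gives

$$h(0)\,q(\theta)^{-n}|\partial_vq(\theta)|\le q(\theta)\int_0^\infty t^n|\partial_vh(t\theta)|\,dt .$$

At the boundary point $x=\theta/q(\theta)$ we have $\nabla q=N/\langle x,N\rangle$ and $\langle x,N\rangle\,dS=q(\theta)^{-n}d\theta$. Integrating over $\theta$, we obtain

$$\frac1V\int_{\partial Q}|\langle N,v\rangle|\,dS\le\int q\,|\partial_vh|\le\Big(\int q^2h\Big)^{1/2}I_v(h)^{1/2}.$$

It remains to show that $\int q^2h\le e^2$. Fix $x\in\partial Q$, and put $\varphi(t)=h(tx)/h(0)$ and $b=(n!)^{1/n}$. Then

$$\int_0^\infty t^{n-1}\varphi(t)\,dt=\frac1n=\int_0^\infty t^{n-1}e^{-bt}dt .$$

Since $\varphi$ is log-concave and $\varphi(0)=1$, the difference $\varphi(t)-e^{-bt}$ is nonnegative up to some $t_0$ and nonpositive afterwards. Its integral against $(t^2-t_0^2)t^{n-1}$ is thus nonpositive. Hence

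$$n\int_0^\infty t^{n+1}\varphi(t)\,dt\le\frac{n(n+1)}{b^2}\le e^2,$$

where we used $n!\ge((n+1)/e)^n$. The left side is the conditional mean of $q^2$, under $h$, on the ray through $x$. Averaging over rays completes the proof. ∎

**THEOREM 2.** *For every norm there is a body $Q\subset B$ with $\alpha(h_Q)\lambda(h_Q)\le6\Lambda$. Consequently $\kappa\asymp\Lambda$.*

*Proof.* Fix a positive definite $C_0\in\mathscr C$ and put $\varepsilon=1/10$. Let $C_*$ maximize $\omega(C+\varepsilon C_0,B)$ over the compact convex set $\mathscr C$. Let $\psi$ be the corresponding minimizer from Proposition 1(a), and put $M=\int\nabla\psi\nabla\psi^T$.

The first-order condition at $C_*$ gives, for every $v\in B$,

$$\langle Mv,v\rangle\le\operatorname{tr}(MC_*)\le\omega(C_*+\varepsilon C_0,B)\le(1+\varepsilon)\Lambda^2 .$$

The last step holds because $C_*+\varepsilon C_0\in(1+\varepsilon)\mathscr C$. Thus $h=\psi^2$ is an even log-concave density on $B$ with $\iota(h)\le2\sqrt{1+\varepsilon}\,\Lambda$.

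Take $Q$ from Lemma 3. Since $Q\subset B$, we have $\alpha(h_Q)\le1$. By (5.1),

$$\lambda(h_Q)\le\nu(h_Q)\le2e\sqrt{1+\varepsilon}\,\Lambda\le6\Lambda .$$

Together with Theorem 1 this gives $\kappa\asymp\Lambda$. ∎

The set $Q$ is the unit ball of a norm, so the gradient formulas (6.2), (6.5) and (6.6) of [16] apply to it unchanged.

## 6. The volume formula

To estimate $\kappa$ by volumes we need densities with small Fisher information on a given body.

We use a weighted sum of independent random vectors. A shift of the sum is partly absorbed by the first term, and the remainder is passed to the next. A similar iteration of Gaussian integration by parts is used in ergodic theory [10].

**LEMMA 4.** *Let $K$ be a body such that $\gamma_K$ has covariance matrix at least $sI$, where $s>0$. Then there is a density $h$ supported in $K$ such that*

$$I_v(h)\le32s^{-3}|v|^2\quad\text{for all }v .$$

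*Proof.* Let $T$ be the map of Proposition 1(e). Let $\zeta_0,\zeta_1,\ldots$ be independent standard Gaussian vectors, and put $A_j=DT(\zeta_j)$. Almost surely $A_j$ is symmetric with eigenvalues in $[0,1]$.

For a fixed vector $w$, the Gaussian Poincaré inequality gives

$$s|w|^2\le\operatorname{Var}\langle T(\zeta_j),w\rangle\le E|A_jw|^2 .$$

In particular $s\le1$. Since $\langle A_jw,w\rangle\ge|A_jw|^2$, it follows that

$$E|(I-A_j)w|^2\le|w|^2-E|A_jw|^2\le(1-s)|w|^2. \tag{6.1}$$

Define

$$c_j=\frac s4\Big(1-\frac s4\Big)^j,\qquad U=\sum_{j\ge0}c_jT(\zeta_j).$$

The weights sum to one, so $U\in K$.

Fix $v$, and set $v_0=v$ and $v_{j+1}=(I-A_j)v_j$. The vector $v_j$ depends only on $\zeta_0,\ldots,\zeta_{j-1}$. By (6.1), $E|v_j|^2\le(1-s)^j|v|^2$.

Let $\phi\in C_c^\infty$. Since $v_j$ does not depend on $\zeta_j$, Gaussian integration by parts in $\zeta_j$ gives

$$E[\phi(U)\langle\zeta_j,v_j\rangle]=c_jE\langle\nabla\phi(U),A_jv_j\rangle=c_jE\langle\nabla\phi(U),v_j-v_{j+1}\rangle .$$

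Dividing by $c_j$ and summing, we get

$$E\langle\nabla\phi(U),v-v_m\rangle=E[\phi(U)M_m],\qquad M_m=\sum_{j<m}c_j^{-1}\langle\zeta_j,v_j\rangle. \tag{6.2}$$

The terms of $M_m$ are martingale differences. Also $(1-s)/(1-s/4)^2\le1-s/2$. Therefore

$$EM_m^2\le\frac{16}{s^2}\sum_{j\ge0}\Big(1-\frac s2\Big)^j|v|^2=32s^{-3}|v|^2 .$$

By (6.2),

$$2E\langle\nabla\phi(U),v-v_m\rangle-E\phi(U)^2\le EM_m^2 .$$

Since $v_m\to0$ in mean square, (2.1) gives the stated bound for the law of $U$. The bound holds for all $v$, so this law has a density. ∎

**LEMMA 5.** *Suppose that $\gamma_K$ has covariance $sI$, and that $\gamma(K)\ge\gamma(K')$ for some isotropic body $K'$. Then $s\ge s_0:=e^{-L_0^2}/(2\pi e)$.*

*Proof.* By Jensen's inequality and Proposition 1(f),

$$\int_Ke^{-|x|^2/2}dx\ge\int_{K'}e^{-|x|^2/2}dx\ge e^{-nL_0^2/2}.$$

The density of $\gamma_K$ is thus at most $e^{nL_0^2/2}$, and its entropy is at least $-nL_0^2/2$. A distribution with covariance $sI$ has entropy at most $\frac n2\log(2\pi es)$. Comparing the two bounds proves the claim. ∎

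**THEOREM 3.** *For every norm,*

$$\kappa\ge\frac{\sqrt n\,r(B)}{124}.$$

*If the linear isometries of the norm have no common invariant subspace other than $\{0\}$ and $R^n$, then also $\kappa\le c\sqrt n\,r(B)$, with an absolute constant $c$.*

*Proof.* Choose coordinates in which $D$ is the Euclidean unit ball. If $\psi\in H^1$ vanishes off $D$, then

$$n\int\psi^2=-2\int\psi\langle x,\nabla\psi\rangle\le2\|\psi\|_{L^2}\|\nabla\psi\|_{L^2}.$$

Hence $\omega(I,D)\ge n^2/4$. Proposition 1(b) and (d) give

$$\Lambda^2\ge\frac{\omega(I,B)}n\ge\frac{n\,r(B)^2}4 .$$

The lower bound now follows from Theorem 1.

For the upper bound, note that the isometries preserve $D$, by its uniqueness, and so are orthogonal. By irreducibility, every symmetric matrix commuting with them is a multiple of $I$.

Let $K=tB$ have volume one. Then

$$t=r(B)V_n^{-1/n}\le\tfrac12\sqrt n\,r(B).$$

The body $K$ is isotropic and $\gamma_K$ has scalar covariance. Lemma 5, with $K'=K$, and Lemma 4 give a density $h$ on $K$ with $I_v(h)\le32s_0^{-3}|v|^2$.

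We have $\alpha(h)\le t$. Since $B\subset D$, we also have $\lambda(h)\le\iota(h)\le(32s_0^{-3})^{1/2}$. Multiplying these bounds completes the proof. ∎

The same construction controls the factor $\sigma/V$ in the surface formulas (6.5) and (6.6) of [16], with no assumption on isometries. The following statement is the weak isomorphic reverse isoperimetry conjecture of [14], together with its spectral form.

**COROLLARY 2.** *There is an absolute constant $c$ with the following property. Every body of volume one has a linear image $K$ of volume one such that $\omega(I,K)\le cn$. Moreover, $K$ contains a body $Q$ with*

$$\sigma/V\le c\sqrt n,\qquad V^{1/n}\ge1/c .$$

*Proof.* Following Bobkov [2], choose $K$ to maximize Gaussian measure among the images under linear maps of determinant one. The maximum exists, because images under maps of large norm lie in thin slabs.

Differentiating $\gamma(e^{tA}K)$ at $t=0$, for symmetric $A$ of trace zero, gives $\int\langle Ax,x\rangle\,d\gamma_K=0$. Thus $\gamma_K$ has scalar covariance. One of the competing images is isotropic, so Lemmas 5 and 4 apply. Using $\sqrt h$ as a test function, we obtain $\omega(I,K)\le8s_0^{-3}n$.

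Now apply Lemma 3 to the square of the minimizer for $\omega(I,K)$, and average over a standard Gaussian vector $v$. This gives

$$\sqrt{2/\pi}\;\sigma/V\le2e\,\omega(I,K)^{1/2}.$$

Finally, the isoperimetric inequality gives $\sigma/V\ge nV_n^{1/n}V^{-1/n}\ge2\sqrt n\,V^{-1/n}$, which bounds $V^{1/n}$ from below. ∎

## 7. Some particular norms

**Example 1 (the Euclidean norm).** Let $n\ge2$. For a unit vector $v$, the function $F(x)=|\langle v,x\rangle|$ shows that

$$P\{|\langle v,u\rangle|\le\varepsilon\}\le\lambda(h)\varepsilon$$

when $u$ has density $h$. Average over $v$ on the sphere and let $\varepsilon\to0$. Fatou's lemma and Jensen's inequality give

$$\alpha(h)\lambda(h)\ge\frac{2(n-1)V_{n-1}}{nV_n}.$$

The uniform density on the ball has $\alpha=n/(n+1)$ and $\lambda\le\nu=2V_{n-1}/V_n$. So in the Euclidean setting of [16], the kernel of its Example 3 in §6 cannot be improved by more than the factor $n^2/(n^2-1)$.

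**Example 2 (norms invariant under permutations and sign changes).** Put $\mathbf 1=(1,\ldots,1)$ and $R_B=\max_{v\in B}|v|$. The inequalities

$$\|\mathbf 1\|\,\|x\|_1/n\le\|x\|\le\|\mathbf 1\|\,\|x\|_\infty$$

give $(\operatorname{vol}B)^{1/n}\asymp1/\|\mathbf 1\|$. Theorem 3 yields $\kappa\asymp R_B\|\mathbf 1\|$. For the $\ell_q$ norm, $1\le q\le\infty$, this reads

$$\kappa\asymp n^{\max(1/2,\,1/q)}.$$

Consider the cube kernel of [16, §6, Example 4]. For $q=1$ it has $\alpha=n/2$ and $\lambda\le1$. It is exactly optimal, by Proposition 2(c) applied to each $|x_i|$.

For $q=\infty$ it has $\alpha=n/(n+1)$. The maximum of $n$ independent uniform variables on $[-1,1]$ has density tending to $n/2$ at $1$. Testing $F(x)=|\max_ix_i|$ along $\mathbf 1$ therefore gives $\lambda\ge n$. Averaging over the ball of the given norm thus loses a factor of order $\sqrt n$ in this case.

**Example 3 (matrix norms).** Consider a norm on real $m\times m$ matrices that is invariant under left and right orthogonal multiplication. Its ball contains the spectral-norm ball of radius $1/\|I\|$ and lies in the nuclear-norm ball of radius $m/\|I\|$.

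For both of these balls, the $m^2$-th root of the volume has order $1/(\sqrt m\,\|I\|)$ [17]. Hence

$$\kappa\asymp\sqrt m\,\|I\|\,R_B ,$$

where $R_B$ is measured in the Frobenius norm. The order is $m$ for the spectral norm and $m^{3/2}$ for the nuclear norm.

**Example 4 (symmetry is needed in Theorem 3).** Let $n\ge3$ and $m=\lfloor n/\log n\rfloor$. On $R^m\times R^{n-m}$ put

$$\|(y,z)\|=\max(\|y\|_1,|z|).$$

The ball $B$ lies in the Euclidean ball of radius $\sqrt2$ and has volume at least $m^{-m/2}V_n$. Thus $r(B)\le\sqrt{2e}$. However, Proposition 2(c), applied to each $|y_i|$, gives $\kappa\ge m/2$, which is much larger than $\sqrt n$ for large $n$. The volume formula fails for this norm, while $\kappa\asymp\Lambda$ remains valid.
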